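\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NRM}[1]{\|#1\|}
\newcommand{\NW}[1]{\|#1\|_{\mathrm w}}

\title{\textbf{Replaying Lost Gradients Accelerates Gossip on Loss Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the decentralized minimization of a sum of smooth and strongly convex functions when each pairwise exchange locks its two nodes for an edge-dependent time, and calls to locked nodes are lost. Even, Hendrikx and Massouli\'e introduced this \emph{loss-network} model and proved a non-accelerated rate for it. Their proof of acceleration requires instantaneous exchanges. We make two contributions. 1) We prove an accelerated rate on the loss network, for all graphs and all delays. The rate is a universal constant times $\sqrt{\gamma/\kappa}$, where $\kappa$ is the condition number and $\gamma$ is the spectral gap of the Laplacian weighted by inverse squared \emph{local} effective delays. The same theorem carries the effective-resistance rate of the Poisson model over to the loss network. The algorithm replays into its momentum the gradients that were missed while an edge was blocked. 2) For the non-accelerated method with locally tuned steps, we determine the convergence time up to a constant factor on every graph.
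\end{abstract}

\section{Introduction}

The $n$ nodes of a graph wish to solve
\begin{equation}\label{eq:pb}
\min_{x\in\R^d} f(x):=\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is $\sigma$-strongly convex, $L$-smooth, and known only to node $i$. We write $\kappa=L/\sigma$. Network averaging is the case $f_i(x)=\frac12\NRM{x-c_i}^2$.

Asynchronous algorithms for \eqref{eq:pb} are usually analyzed in the Poisson model of Boyd et al.\ \cite{boyd}, where edges fire independently and exchanges take no time. Even, Hendrikx and Massouli\'e \cite{ehm} proposed a more realistic \emph{Refined Loss Network Model} (RLNM). There, each edge $e$ has a delay $\tau_e$ and a call intensity $p_e$, and a node handles one call at a time. They proved two main results. Below, $\gamma(\nu)$ is the spectral gap of the Laplacian with edge weights $\nu$, and $e'\sim e$ means that the two edges share a node.
\begin{itemize}
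\item In the Poisson model, their accelerated method CACDM converges at a rate of order $\sqrt{\gamma(p)\,p_{\min}/\kappa}$ \cite[Theorem 2]{ehm}.
\item In the RLNM, the dual coordinate method CDM converges linearly \cite[Theorem 3]{ehm}. Per unit of time, the guaranteed rate is at most of order
\begin{equation}\label{eq:old}
\frac{\gamma(\nu^{\rm old})}{\kappa},\qquad \nu^{\rm old}_e=\frac{\min_{e'\sim e}p_{e'}}{d_{\max}^2\log^2|E|}.
\end{equation}
\end{itemize}
They observed acceleration in simulations of the RLNM, but their analysis does not cover it. They also asked whether their rates are optimal.

\subsection{Main Contributions}

\subsubsection{Acceleration on Loss Networks}
We introduce RCACDM (CACDM with Replay). Let $\ell_e$ be the largest delay near edge $e$, let $d_e$ be the larger degree of its endpoints, and let $q_e=1/(d_e\ell_e)$; Section~\ref{sec:LN} gives exact definitions. Depending on its tuning, RCACDM achieves in the RLNM either of the rates
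\begin{equation}\label{eq:new}
c\,\sqrt{\frac{\gamma(q^2)}{\kappa}}\qquad\text{and}\qquad c\,\sqrt{\frac{\gamma(q)}{\kappa\,R_{\max}(q)}},
\end{equation}
where $c>0$ is universal and $R_{\max}$ is the largest effective resistance of an edge (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The first rate uses local delays only. The second has the form known for Poisson clocks of intensities $q$ \emph{without} any locking \cite{continuized}. On every instance it exceeds \eqref{eq:old} by a factor of order at least $\sqrt\kappa\,d_{\max}\log^2|E|$. On tori with stragglers, and on layered graphs of arbitrary degree, we match a first-order lower bound.

\subsubsection{The Convergence Time of CDM}
With steps tuned to $q$, CDM converges at rate $c\,\gamma(q)/\kappa$, and on every graph it needs a time of order $\kappa/\gamma(q)$ to divide its worst-case error by four (Theorem~\ref{thm:cdm}). The locally weighted spectral gap is therefore the bottleneck of CDM, as suggested in \cite{ehm}, and momentum overcomes it.

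\subsection{Related Work}

\subsubsection{Gossip with Non-Instantaneous Exchanges}
Loss networks come from teletraffic theory \cite{kelly}. After \cite{ehm}, they were used for decentralized stochastic gradient descent in \cite{agraf}. In \cite{speedup}, locks are replaced by delayed updates and capacity constraints, and the rate is linear in a locally weighted spectral gap. None of these rates is accelerated. ESDACD \cite{esdacd} is accelerated and lets a node perform one exchange at a time. However, its nodes wait for one another so as to follow a common pre-drawn schedule, and its time guarantee involves the largest delay $\tau_{\max}$, as for synchronous methods \cite{scaman}. To our knowledge, no accelerated rate was known in the RLNM.

\subsubsection{Acceleration under Random Activations}
In the Poisson model, CACDM was refined by the continuized framework \cite{continuized} and extended to primal gradients in \cite{dadao}. These analyses need the next active edge to be independent of the past. Some assumption is necessary, because gossip cannot be accelerated on arbitrary time-varying graphs \cite{kovalev}. Accelerated bounds exist for Markovian graphs \cite{metelev}, with a global mixing time and an additional variance term, and for connected graphs that vary slowly \cite{wave}. Both works use synchronous rounds.

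\subsubsection{Techniques We Borrow}
Our Lyapunov function starts from that of \cite{nesterovstich,ehm,continuized}. Free momentum weights subject to a resistance constraint appear in \cite{esdacd}. Delivering missed information later is the principle of running-sum consensus \cite{hadjicostis} and of error feedback \cite{stich}, which is analyzed through virtual iterates \cite{mania}. Extrapolating the momentum across a delay, which we do only in the analysis, is in the spirit of \cite{fang}. Augmented graphs are used in \cite{adfs,speedup}. What is new here is the replay rule, the two local estimates that control it (Lemmas~\ref{lem:replay} and~\ref{lem:obs}), and the grouping of edges by time scale in Section~\ref{sec:ports}.

\medskip
Section~\ref{sec:pb} fixes notations. Section~\ref{sec:LN} describes the model, the algorithm and the results. Section~\ref{sec:proof} proves acceleration. The appendices treat CDM and the lower bound.

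\section{Problem Formulation and Notations}\label{sec:pb}

\subsection{Basic Assumptions and Notations}

The graph $G=(V,E)$ is connected and has $n\ge3$ nodes. Node $i$ has degree $d_i$. For $e=(ij)$ we set $d_e=\max(d_i,d_j)\ge2$, and we let $b_e\in\R^V$ have entries $1$ at $i$, $-1$ at $j$ and $0$ elsewhere. For $y\in\R^d$ we view $b_ey$ as an element of $(\R^d)^V$. By convention $e\sim e$.

We allow node masses $m_i>0$, none larger than half of the total, and assume that $f_i$ is $\sigma m_i$-strongly convex and $Lm_i$-smooth. \emph{On the physical network all masses equal $1$.} Other masses occur only on the auxiliary graph of Section~\ref{sec:ports}.

\begin{defn}[Spectral gap and resistances]
For positive weights $\nu=(\nu_e)$, let $\Lambda=\sum_e\nu_eb_eb_e^\top$ and $\cD(x)=\langle x,\Lambda x\rangle$. The spectral gap $\gamma(\nu)$ is the largest $\gamma$ such that
\[
\cD(x)\ge\gamma\min_{\bar x\in\R}\sum_im_i(x_i-\bar x)^2\qquad\text{for all }x\in\R^V.
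\]
The effective resistance between $i$ and $j$ is $\sup_x(x_i-x_j)^2/\cD(x)$, over non-constant $x$. For $e=(ij)$ we denote it by $R_e(\nu)=b_e^\top\Lambda^+b_e$, and we set $R_{\max}(\nu)=\max_eR_e(\nu)$.
\end{defn}

On the zero-sum elements of $(\R^d)^V$ we use the scalar product $\langle y,y'\rangle_*=\langle y,\Lambda^+y'\rangle$. The formula $\NRM y_*^2=\sup_x\{2\langle y,x\rangle-\cD(x)\}$ gives
\begin{equation}\label{eq:dualnorm}
\gamma(\nu)\NRM y_*^2\le\sum_i\frac{\NRM{y_i}^2}{m_i},\qquad
\Big\|\sum_e\nu_eb_ey_e\Big\|_*^2\le\sum_e\nu_e\NRM{y_e}^2 .
\end{equation}
In particular $\nu_eR_e(\nu)\le1$, and $R_{\max}(\nu)\le2/\gamma(\nu)$ for unit masses. Testing the definitions on the indicator of node $i$ gives
\begin{equation}\label{eq:indicator}
\gamma(\nu)\le\frac2{m_i}\sum_{e\ni i}\nu_e,\qquad R_{\max}(\nu)\ge\Big(\sum_{e\ni i}\nu_e\Big)^{-1}.
\end{equation}

\subsection{Dual Formulation of the Problem}

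The Fenchel conjugate $f_i^*$ is $(\sigma m_i)^{-1}$-smooth and $(Lm_i)^{-1}$-strongly convex. Let $x^\star$ solve \eqref{eq:pb} and let $u_i^\star=\nabla f_i(x^\star)$, so that $\sum_iu_i^\star=0$. For a zero-sum $u$, set
\[
x_i=\nabla f_i^*(u_i),\qquad \Phi(u)=\sum_i\big(f_i^*(u_i)-f_i^*(u_i^\star)\big).
\]
Then $\Phi(0)=\min f-\sum_i\min f_i$. Since $\nabla f_i^*(u^\star_i)=x^\star$ for all $i$, $\Phi(u)$ is the Bregman divergence of $\sum_if_i^*$ between $u$ and $u^\star$. With $\mu=\gamma(\nu)/L$, smoothness, strong convexity and \eqref{eq:dualnorm} yield
\begin{gather}
\Phi(u)\ge\frac\sigma2\sum_im_i\NRM{x_i-x^\star}^2,\qquad \Phi(u)\ge\frac\mu2\NRM{u-u^\star}_*^2,\label{eq:lowerPhi}\\
\langle x,u-u^\star\rangle\ge\Phi(u)+\frac\mu2\NRM{u-u^\star}_*^2.\label{eq:sc}
\end{gather}

\section{Accelerated Gossip on Loss Networks}\label{sec:LN}

\subsection{Communication Scheme}

We recall the RLNM of \cite{ehm}, with parameter $\eps\in[0,1]$. All nodes are idle at time $0$. For each edge $e=(ij)$, node $i$ tries to call $j$ at the points of a Poisson process of intensity $p_e/2$, and symmetrically. All these processes are independent.
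\begin{itemize}
\item If $i$ is busy, nothing happens.
\item If $i$ is idle and $j$ is busy, the failed check keeps $i$ busy for a time $\eps\tau_e$.
\item If both are idle, they perform an exchange, which keeps them busy for a time at most $(1+\eps)\tau_e$.
\end{itemize}
As in the analysis of \cite{ehm}, the outcome of a call is decided by the states of the two nodes when the clock rings. Durations may be random and depend on the past, as long as they respect these upper bounds. We define
\[
T_i=2\max_{e\ni i}\tau_e,\qquad \Delta_e=\max(T_i,T_j),\qquad H_i=\max_{e\ni i}\Delta_e,\qquad H_e=\max(H_i,H_j),
\]
and we keep the intensities of \cite{ehm}:
\begin{equation}\label{eq:p}
p_e=\min\Big(\frac2{\Delta_e},\frac1{2(d_e-1)\tau_e}\Big),\qquad\text{so that}\qquad \frac1{d_e\Delta_e}\le p_e\le\frac1{d_e\tau_e}.
\end{equation}
Our proofs use only the following property of this scheme.

\begin{hyp}[General communication scheme]\label{hyp}
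There are a filtration $(\F_t)$, independent $(\F_t)$-Poisson clocks of intensities $p_e$, and predictable processes $a_e(t)\in\{0,1\}$. A ring of $e$ at time $t$ triggers an exchange if and only if $a_e(t)=1$. For some $\alpha\in(0,1]$ and some windows $\Delta_e>0$,
\[
\E\big[a_e(t)\,\big|\,\F_{(t-\Delta_e)_+}\big]\ge\alpha\qquad\text{for all }e\in E,\ t>0.
\]
In this setting too, we write $H_i=\max_{e\ni i}\Delta_e$.
\end{hyp}

\begin{lem}\label{lem:avail}
The RLNM with intensities \eqref{eq:p} satisfies Assumption~\ref{hyp} with $\alpha=\exp(-4)$, where $a_e(t)$ indicates that both endpoints of $e$ are idle just before $t$.
\end{lem}
\begin{proof}
This is the queueing comparison of \cite{ehm}. If no edge $e'\sim e$ rings during $[t-2\tau_{e'},t)$, then $a_e(t)=1$. This event is independent of $\F_{(t-\Delta_e)_+}$. Its probability is at least $\exp(-2\sum_{e'\sim e}p_{e'}\tau_{e'})$, and \eqref{eq:p} gives $\sum_{e'\ni i}p_{e'}\tau_{e'}\le1$ at each endpoint.
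\end{proof}

\subsection{Detailed Algorithm}

The proof of acceleration in the Poisson model rests on a cancellation: the mean increment of the momentum is proportional to $\Lambda x$, for a fixed Laplacian $\Lambda$. On a loss network it is proportional to $\sum_ea_e(t)\nu_eb_eb_e^\top x$ instead. Dividing by $\E[a_e(t)]$ does not restore the cancellation, because $a_e(t)$ is correlated with the iterates. Our remedy is to postpone a gradient that finds its edge blocked by $\Delta_e$, as many times as needed. The algorithm has descent weights $q_e$ and momentum weights $\nu_e$.

\begin{defn}[Admissible weights]
Positive weights $(q,\nu)$ are admissible if, for every node $i$ and every edge $e\ni i$,
\begin{align}
&q_e\le m_ip_e, && H_i\sum_{e'\ni i}q_{e'}\le2m_i,\label{eq:A1}\\
&\nu_eH_i\le q_e, && \nu_e^2R_e(\nu)\le p_eq_e.\label{eq:A2}
\end{align}
\end{defn}

Given admissible weights, set
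\begin{gather*}
\delta=10^{-4}\alpha^2,\qquad\theta=\delta\sqrt{\gamma(\nu)/\kappa},\qquad\beta=\delta^2\sigma/\theta,\\
\varrho=\exp(-\alpha/4),\qquad\pi_k=(1-\varrho)\varrho^k\quad(k\ge0),\qquad K_e=\Big\lceil\frac2\alpha\log\frac1{\theta\Delta_e}\Big\rceil .
\end{gather*}
By \eqref{eq:indicator}, \eqref{eq:A1} and \eqref{eq:A2}, $\gamma(\nu)\le4/H_i^2$ for every $i$. We will use repeatedly that
\begin{equation}\label{eq:params}
\theta\Delta_e\le2\delta<\alpha\le1,\qquad \pi_0\ge\alpha/5,\qquad\mu\beta=\theta,\qquad\mu\beta^2=\theta\beta=\delta^2\sigma .
\end{equation}

Node $i$ holds two vectors $u_i(t)$ and $v_i(t)$, initially zero. Its output is $x_i(t)=\nabla f_i^*(u_i(t))$. For $e=(ij)$ and $t>0$, let $g_e(t)=x_i(t^-)-x_j(t^-)$. For $t\le0$, let $g_e(t)=0$ and $a_e(t)=1$. The gradient that has been postponed $k$ times is
\begin{equation}\label{eq:z}
z_{e,k}(t)=g_e(t-k\Delta_e)\prod_{l=1}^k\big(1-a_e(t-l\Delta_e)\big),\qquad\text{with } z_{e,0}=g_e .
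\end{equation}
Each call carries an independent mark $k$ of law $\pi$, drawn by the caller. RCACDM consists of three operations.
\begin{enumerate}
\item \textbf{Continuous mixing.} At every node, $\dot u_i=\theta(v_i-u_i)$ and $\dot v_i=\theta(u_i-v_i)$.
\item \textbf{Descent step.} At an exchange on $e$ at time $t$ with mark $k=0$,
\begin{equation}\label{eq:ustep}
u\leftarrow u-\frac{\sigma q_e}{2p_e}\,b_e\,g_e(t).
\end{equation}
\item \textbf{Momentum step with replay.} At an exchange on $e$ at time $t$ with mark $0\le k\le K_e$,
\begin{equation}\label{eq:vstep}
v\leftarrow v-\frac{\beta\nu_e}{p_e\pi_k}\,b_e\,z_{e,k}(t).
\end{equation}
\end{enumerate}
Marks larger than $K_e$ cause no update. Both $u$ and $v$ remain zero-sum. If no edge is ever blocked, only the mark $0$ has an effect, and the updates have the form of CACDM.

\medskip\noindent\textbf{Implementation.}
During an exchange, node $i$ evaluates one dual gradient, at its own value of $u_i$ just before time $t-k\Delta_e$. It sends this vector, together with $k$ bits that tell whether it was idle at the times $t-l\Delta_e$. An exchange thus costs as much as in CDM, plus a few bits. Updates are dated at the start of the exchange. This is feasible because both nodes stay locked until its end and the mixing has a closed form. In particular, $u_i(t)$ is known to node $i$ by time $t+T_i$. Like CACDM, the method needs synchronized clocks and a tuning based on the spectral gap. In addition, node $i$ remembers its own updates and busy periods over the last $\max_{e\ni i}K_e\Delta_e$ time units.

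\medskip\noindent\textbf{Two versions.}
The \emph{plain} version is the algorithm above, run on the unmodified RLNM. The version \emph{with ports} is the same algorithm, run after splitting each node into a few virtual nodes (Section~\ref{sec:ports}). It requires two more things. The dual oracle is that of $\tilde f_i=f_i-\frac{\sigma M_i}2\NRM\cdot^2$ for some $M_i\le\frac12$. Also, nodes occasionally lock themselves, for a time at most $T_i$, in order to query this oracle. In return, the weight of an edge depends on adjacent delays only.

\subsection{Convergence Results}

\begin{thm}[Accelerated rate in the loss-network model]\label{thm:main}
Consider the RLNM with intensities \eqref{eq:p}, on any connected graph and with any delays. Let $\ell_e=H_e$ for the plain version and $\ell_e=\Delta_e$ for the version with ports. Set $q_e=1/(d_e\ell_e)$, and let $\nu$ be any positive weights such that
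\begin{equation}\label{eq:nu}
\nu_e\ell_e\le q_e\qquad\text{and}\qquad\nu_e^2R_e(\nu)\le p_eq_e\qquad\text{for all }e\in E.
\end{equation}
Then, for a universal constant $c>0$ and all $t\ge0$, RCACDM satisfies
\[
\E\sum_{i=1}^n\NRM{x_i(t)-x^\star}^2\le\frac{8\,\mathcal E_0}\sigma\exp\Big(-c\,t\sqrt{\gamma(\nu)/\kappa}\Big).
\]
Here $\mathcal E_0=\min f-\sum_i\min f_i$, with $\tilde f_i$ in place of $f_i$ in the sum when ports are used.
\end{thm}

\begin{cor}[Explicit rates]\label{cor:main}
Both $\nu_e=q_e^2$ and $\nu_e=q_e/R_{\max}(q)$ satisfy \eqref{eq:nu}. They give the two rates in \eqref{eq:new}. The second rate is at least $c\sqrt{\gamma(q)q_{\min}/\kappa}$, and at least $c\,\gamma(q)/\sqrt{2\kappa}$.
\end{cor}
\begin{proof}
We have $q_e\le p_e$ by \eqref{eq:p}. For $\nu=q^2$, use $q_e\ell_e\le1$ and $\nu_eR_e(\nu)\le1$. For $\nu=q/R_{\max}(q)$, we have $\nu_e^2R_e(\nu)=q_e^2R_e(q)/R_{\max}(q)\le p_eq_e$. Next, let $i$ maximize $T_i$. Every edge $e\ni i$ has $\ell_e=T_i=\max_{e'}\ell_{e'}$, so \eqref{eq:indicator} gives $R_{\max}(q)\ge\max_{e'}\ell_{e'}$. This is the first condition in \eqref{eq:nu}. The last claims follow from $R_{\max}(q)\le\min(1/q_{\min},2/\gamma(q))$.
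\end{proof}

\noindent\textbf{Comments on the convergence rate.}
\begin{enumerate}
\item \emph{Comparison with \eqref{eq:old}.} Since $\min_{e'\sim e}p_{e'}\le2/H_e$, both versions have $\nu_e^{\rm old}\le2q_e/(d_{\max}\log^2|E|)$. Corollary~\ref{cor:main} therefore always gains a factor of order $\sqrt\kappa\,d_{\max}\log^2|E|$. It gains much more when $\gamma(q)R_{\max}(q)\ll1$.
\item \emph{Comparison with the Poisson model.} We have $q_e\asymp p_e$ in two cases: when adjacent delays are within a bounded ratio, whatever the degrees, and, with ports, when the degrees are bounded, whatever the delays. In these cases the rate of \cite[Theorem 2]{ehm} and its resistance refinement survive locking, up to a constant.
\item \emph{Optimality.} Table~\ref{tab} shows two families on which our rate is optimal for $\kappa\ge2$ (Appendix~\ref{app:lower}). On the torus, a positive fraction of the nodes may be $N$ times slower than the others without changing the order of the rate. Guarantees based on $\tau_{\max}$ \cite{scaman,esdacd} then lose a factor $N$.
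\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
 & Guarantee \eqref{eq:old} & Plain RCACDM & Lower bound\\
\hline
$N\times N$ torus, stragglers of delay $\le N$ & $\gtrsim\kappa N^2\log^2N$ & $\sqrt\kappa\,N$ & $\sqrt\kappa\,N$\\
$N$ layers of $M$ nodes, unit delays & $\gtrsim\kappa N^2M^2\log^2(NM)$ & $\sqrt\kappa\,N$ & $\sqrt\kappa\,N$\\
\hline
\end{tabular}
\caption{Inverse convergence rates, up to universal constants.}\label{tab}
\end{table}

Theorem~\ref{thm:main} is a consequence of the following general statement.

\begin{thm}[General communication schemes]\label{thm:general}
Under Assumption~\ref{hyp}, RCACDM with admissible weights satisfies, for all $t\ge0$,
\[
\E[\Phi(u(t))]\le2\,\Phi(0)\exp(-\theta t/2),\qquad\theta=10^{-4}\alpha^2\sqrt{\gamma(\nu)/\kappa}.
\]
\end{thm}

Our last result concerns CDM with weights $q$, which starts from $u=0$, performs \eqref{eq:ustep} at every exchange and has no momentum. For $q=p$ it is the CDM of \cite{ehm}, run with a common parameter $\sigma$.

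\begin{thm}[Convergence time of CDM]\label{thm:cdm}
Suppose that Assumption~\ref{hyp} holds and that all masses equal $1$.
\begin{enumerate}
\item[(i)] If $q$ satisfies \eqref{eq:A1}, then $\E[\Phi(u(t))]\le\Phi(0)\exp\big(-\frac{\alpha\gamma(q)}{2600\,\kappa}\,t\big)$ for all $t\ge0$.
\item[(ii)] For any positive $q\le p$, there are quadratic functions $f_i$ such that $\E[\Phi(u(t))]\ge\Phi(0)/4>0$ for all $t\le\kappa/(2\gamma(q))$.
\end{enumerate}
\end{thm}
In the RLNM, part (i) always applies to $q_e=1/(d_eH_e)$. With equal delays it applies to $q=p$, and removes the whole factor $d_{\max}^2\log^2|E|$ from \eqref{eq:old}. The proof is in Appendix~\ref{app:cdm}.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:general}}\label{sec:proof}

We first bound the gradients that are waiting to be replayed. We then show that the descent steps control the gradient of an edge even while it is blocked. A Lyapunov argument combines these two facts into Theorem~\ref{thm:general}. A last step deduces Theorem~\ref{thm:main}.

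Let $\cP_{e,k}$ be the point process of exchanges on $e$ with mark $k$. Its stochastic intensity is $p_e\pi_ka_e(t)$. Only finitely many marks have an effect, and the maps $\nabla f_i^*$ are Lipschitz. Hence the iterates on $[0,t]$ are bounded by a constant to the power of one plus the number of rings in $[0,t]$. All moments below are therefore finite, and all compensated integrals are square-integrable martingales.

Fix a final time $\bar t$. For a process $Y$, set
\[
\NW Y^2=\E\int_0^{\bar t}\exp(\theta t/2)\NRM{Y(t)}^2\,dt .
\]
If $Y$ vanishes at negative times, then for $s\ge0$,
\begin{equation}\label{eq:shift}
\NW{Y(\cdot-s)}^2\le\exp(\theta s/2)\NW Y^2 .
\end{equation}
The two central quantities are
\[
S=\sum_eq_e\NW{g_e}^2\qquad\text{and}\qquad S_a=\sum_eq_e\NW{a_eg_e}^2 .
\]

\subsection{Step 1: The Backlog of an Edge}

Define the backlog of edge $e$ and its discarded gradient by
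\[
Q_e(t)=\sum_{k=0}^{K_e-1}\int_{t-\Delta_e}^t(1-a_e(s))\,z_{e,k}(s)\,ds,\qquad \zeta_e=(1-a_e)\,z_{e,K_e}.
\]

\begin{lem}[Replay]\label{lem:replay}
We have $Q_e(0)=0$ and, for almost every $t$,
\begin{equation}\label{eq:balance}
\dot Q_e+a_e\sum_{k=0}^{K_e}z_{e,k}=g_e-\zeta_e .
\end{equation}
Moreover,
\[
\NW{Q_e}\le\frac{13\Delta_e}\alpha\NW{g_e},\qquad
\NW{\zeta_e}^2\le4\theta\Delta_e\NW{g_e}^2,\qquad
\sum_{k\ge0}\frac{\NW{z_{e,k}}^2}{\pi_k}\le\frac{100}{\alpha^2}\NW{g_e}^2 .
\]
\end{lem}
\begin{proof}
We drop the index $e$. By \eqref{eq:z}, $z_{k+1}(t)=(1-a(t-\Delta))z_k(t-\Delta)$. Thus $\dot Q=\sum_{k<K}((1-a)z_k-z_{k+1})$, and \eqref{eq:balance} follows by telescoping.

Let $k\ge1$ and $s=t-k\Delta>0$. Then
\[
\NRM{z_k(t)}^2\le\NRM{g(s)}^2\prod_{l=1}^{k-1}\big(1-a(s+l\Delta)\big).
\]
The vector $g(s)$ is $\F_s$-measurable. We remove the factors one at a time, starting from the last, by conditioning on $\F_{s+(l-1)\Delta}$. By Assumption~\ref{hyp}, each contributes at most $1-\alpha\le\exp(-\alpha)$. So $\E\NRM{z_k(t)}^2\le\exp(-\alpha(k-1))\,\E\NRM{g(t-k\Delta)}^2$. With \eqref{eq:shift} and $\theta\Delta\le\alpha$, this gives
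\[
\NW{z_k}\le2\varrho^k\NW g\qquad\text{for all }k\ge0 .
\]
By Minkowski's inequality and \eqref{eq:shift}, $\NW Q\le\Delta\exp(1/4)\sum_k\NW{z_k}$. The first bound follows from $1-\varrho\ge\alpha/5$. The second follows from $\varrho^{2K}\le\theta\Delta$. The third follows from $\sum_k4\varrho^{2k}/\pi_k=4/(1-\varrho)^2$.
\end{proof}

\subsection{Step 2: Controlling Gradients on Blocked Edges}

\begin{lem}[Free times control all times]\label{lem:obs}
We have $S\le1300\,S_a/\alpha$.
\end{lem}
\begin{proof}
Fix $e=(ij)$. Let $\hat g_e(t)$ be the value that $g_e(t)$ would take if the state only underwent continuous mixing after time $(t-\Delta_e)_+$. This prediction is $\F_{(t-\Delta_e)_+}$-measurable, so Assumption~\ref{hyp} gives $\alpha\NW{\hat g_e}^2\le\NW{a_e\hat g_e}^2$. Two triangle inequalities then give $\sqrt\alpha\,\NW{g_e}\le\NW{a_eg_e}+2\NW{g_e-\hat g_e}$. Hence
\begin{equation}\label{eq:obs1}
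\alpha S\le2S_a+8\sum_eq_e\NW{g_e-\hat g_e}^2 .
\end{equation}

The prediction error comes from jumps only. A jump $(J_u,J_v)$ of $(u_i,v_i)$ at time $s\in(t-\Delta_e,t)$ changes $u_i(t^-)$ by
\[
\frac{1+\exp(-2\theta(t-s))}2\,J_u+\frac{1-\exp(-2\theta(t-s))}2\,J_v,
\]
whose norm is at most $\NRM{J_u}+\theta\Delta_e\NRM{J_v}$. Recall that $\nabla f_i^*$ is $(\sigma m_i)^{-1}$-Lipschitz, that $\theta\beta=\delta^2\sigma$, and that $\Delta_e\nu_{e'}\le H_i\nu_{e'}\le q_{e'}$ for $e'\ni i$. We get $\NRM{g_e-\hat g_e}\le X_{e,i}+X_{e,j}$, where
\[
X_{e,i}(t)=\sum_{e'\ni i}\frac{q_{e'}}{m_ip_{e'}}\sum_{k\le K_{e'}}\int_{(t-\Delta_e,t)}\xi_{e',k}\,d\cP_{e',k},
\qquad
\xi_{e',k}=\mathbf 1_{k=0}\NRM{g_{e'}}+\frac{\delta^2}{\pi_k}\NRM{z_{e',k}} .
\]
The processes $\xi_{e',k}$ are predictable. Let $Y_{e'}^2=a_{e'}\sum_{k\le K_{e'}}\pi_k\xi_{e',k}^2$ and
\[
W(t)=\E\int_{t-\Delta_e}^t\sum_{e'\ni i}q_{e'}Y_{e'}(s)^2\,ds .
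\]
We split $X_{e,i}(t)$ into a martingale part and a compensator.
\begin{itemize}
\item The martingale part has second moment $\E\int_{t-\Delta_e}^t\sum_{e'\ni i}\frac{q_{e'}^2}{m_i^2p_{e'}}Y_{e'}^2\,ds$. By \eqref{eq:A1}, this is at most $W(t)/m_i$.
\item The compensator is $m_i^{-1}$ times the integral of $a_{e'}\xi_{e',k}$ against the measure $q_{e'}\pi_k\,ds$. By \eqref{eq:A1}, this measure has total mass at most $2m_i$. By Cauchy--Schwarz, the second moment is at most $2W(t)/m_i$.
\end{itemize}
Thus $\E[X_{e,i}(t)^2]\le6W(t)/m_i$. Using \eqref{eq:shift} and $6\exp(1/2)\le10$,
\[
\NW{X_{e,i}}^2\le\frac{10\Delta_e}{m_i}\sum_{e'\ni i}q_{e'}\NW{Y_{e'}}^2 .
\]
Now $\sum_{e\ni i}q_e\Delta_e\le2m_i$, and each edge has two endpoints. Therefore
\[
\sum_eq_e\NW{g_e-\hat g_e}^2\le2\sum_i\sum_{e\ni i}q_e\NW{X_{e,i}}^2\le80\sum_eq_e\NW{Y_e}^2 .
\]
By Lemma~\ref{lem:replay}, $\NW{Y_e}^2\le2\NW{a_eg_e}^2+200\,\delta^4\alpha^{-2}\NW{g_e}^2$. Substituting in \eqref{eq:obs1},
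\[
\alpha S\le1282\,S_a+128000\,\delta^4\alpha^{-2}S\le1282\,S_a+10^{-10}\alpha S .\qedhere
\]
\end{proof}

\subsection{Step 3: Lyapunov Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We treat the momentum as if the backlog had already been delivered. Set
\[
y=\beta\sum_e\nu_eb_eQ_e,\qquad w=v-y-u^\star,\qquad r=u-u^\star,\qquad \cL_t=\Phi(u(t))+\frac\mu2\NRM{w(t)}_*^2 .
\]
By \eqref{eq:lowerPhi}, $\cL_0\le2\Phi(0)$. We call \emph{drift} of a process its time derivative plus the sum of its possible jumps weighted by their intensities. The process minus the integral of its drift is a martingale.

\emph{Drift of $\Phi(u)$.} Mixing contributes $\theta\langle x,v-u\rangle=\theta\langle x,w+y-r\rangle$. The step size $\eta=\sigma q_e/(2p_e)$ in \eqref{eq:ustep} is at most $\sigma\min(m_i,m_j)/2$. By smoothness, a descent step changes $\Phi$ by at most
\[
-\eta\NRM{g_e}^2+\frac{\eta^2}{2\sigma}\Big(\frac1{m_i}+\frac1{m_j}\Big)\NRM{g_e}^2\le-\frac{\sigma q_e}{4p_e}\NRM{g_e}^2 .
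\]
These steps have intensity $p_e\pi_0a_e$, and $\pi_0\ge\alpha/5$. So the drift of $\Phi(u)$ is at most
\begin{equation}\label{eq:drift1}
\theta\langle x,w+y-r\rangle-\frac{\sigma\alpha}{20}\sum_eq_ea_e\NRM{g_e}^2 .
\end{equation}

\emph{Drift of $\frac\mu2\NRM w_*^2$.} By \eqref{eq:vstep} and \eqref{eq:balance}, the drift of $w$ is
\[
\theta(u-v)-\beta\sum_e\nu_eb_e\Big(\dot Q_e+a_e\sum_{k\le K_e}z_{e,k}\Big)=\theta(r-w-y')-\beta\Lambda x,
\]
where $y'=\beta\sum_e\nu_eb_e(Q_e-\zeta_e/\theta)$. This is where replay restores the fixed Laplacian $\Lambda$. Since $w$ is zero-sum, $\mu\beta\langle w,\Lambda x\rangle_*=\theta\langle w,x\rangle$. Since $y$ is continuous, the jumps of $w$ are those of $v$. The drift of $\frac\mu2\NRM w_*^2$ therefore equals
\begin{equation}\label{eq:drift2}
\mu\theta\langle w,r-w-y'\rangle_*-\theta\langle w,x\rangle+\frac{\delta^2\sigma}2\sum_e\frac{\nu_e^2R_e(\nu)}{p_e}\,a_e\sum_{k\le K_e}\frac{\NRM{z_{e,k}}^2}{\pi_k}.
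\end{equation}

\emph{Sum of the two drifts.} The terms $\theta\langle w,x\rangle$ in \eqref{eq:drift1} and \eqref{eq:drift2} cancel. By \eqref{eq:sc} and Young's inequality,
\[
-\langle x,r\rangle+\mu\langle w,r-w\rangle_*-\mu\langle w,y'\rangle_*\le-\Phi(u)-\frac\mu4\NRM w_*^2+\mu\NRM{y'}_*^2\le-\frac12\cL_t+\mu\NRM{y'}_*^2 .
\]
By \eqref{eq:dualnorm} and \eqref{eq:params},
\[
\theta\langle x,y\rangle=\delta^2\sigma\sum_e\nu_e\langle g_e,Q_e\rangle,\qquad
\mu\theta\NRM{y'}_*^2\le\delta^2\sigma\sum_e\nu_e\Big(2\theta\NRM{Q_e}^2+\frac2\theta\NRM{\zeta_e}^2\Big).
\]
We integrate the drift of $\exp(\theta t/2)\cL_t$ over $[0,\bar t]$ and take expectations:
\[
\exp(\theta\bar t/2)\,\E[\cL_{\bar t}]-\cL_0\le-\frac{\sigma\alpha}{20}S_a+\delta^2\sigma\sum_eB_e,
\]
where
\[
B_e=\nu_e\Big(\NW{g_e}\NW{Q_e}+2\theta\NW{Q_e}^2+\frac2\theta\NW{\zeta_e}^2\Big)+\frac{\nu_e^2R_e(\nu)}{2p_e}\sum_{k}\frac{\NW{z_{e,k}}^2}{\pi_k}.
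\]
Lemma~\ref{lem:replay}, the bound $\theta\Delta_e\le1$ and \eqref{eq:A2} give
\[
B_e\le\frac1{\alpha^2}\Big((13+338+8)\,\nu_e\Delta_e+50\,\frac{\nu_e^2R_e(\nu)}{p_e}\Big)\NW{g_e}^2\le\frac{409}{\alpha^2}\,q_e\NW{g_e}^2 .
\]
With Lemma~\ref{lem:obs} and $\delta=10^{-4}\alpha^2$, we conclude that
\[
\exp(\theta\bar t/2)\,\E[\cL_{\bar t}]-\cL_0\le\sigma\alpha^2S\Big(-\frac1{26000}+\frac{409}{10^8}\Big)\le0 .
\]
Since $\Phi(u(\bar t))\le\cL_{\bar t}$ and $\bar t$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Step 4: Back to the Loss Network}\label{sec:ports}

\begin{proof}[Proof of Theorem~\ref{thm:main}, plain version]
The weights $q_e=1/(d_eH_e)$ satisfy \eqref{eq:A1} by \eqref{eq:p}, and \eqref{eq:nu} implies \eqref{eq:A2}. Apply Lemma~\ref{lem:avail}, Theorem~\ref{thm:general} and \eqref{eq:lowerPhi}.
\end{proof}

In the plain version, a node takes small steps on all its edges as soon as one of its neighbors can be locked for a long time. Ports avoid this by giving each time scale its own variables.

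\medskip\noindent\textbf{Construction of the ports.}
An edge $e\ni i$ has \emph{scale} $s\in\{0,1,\dots\}$ at $i$ if $2^sT_i\le\Delta_e<2^{s+1}T_i$. Let $d_{i,s}$ be the number of such edges. Whenever $d_{i,s}\ge1$, node $i$ hosts a virtual node $(i,s)$, called a port, with
\[
T_{i,s}=2^{s+1}T_i,\qquad m_{i,s}=\frac16\Big(2^{-s}+\frac{d_{i,s}}{d_i}\Big),\qquad f_{i,s}=\frac{\sigma m_{i,s}}2\NRM\cdot^2 .
\]
The total port mass $M_i=\sum_sm_{i,s}$ is at most $1/2$. Node $i$ itself, called the core, keeps mass $1$ and the function $\tilde f_i=f_i-\sum_sf_{i,s}$. The sum of all the functions is still $f$, and the assumptions of Section~\ref{sec:pb} hold with $\sigma/2$ in place of $\sigma$. The new graph $G'$ has two kinds of edges.
\begin{itemize}
\item Each $e=(ij)\in E$ now joins the port of its scale at $i$ to the port of its scale at $j$. It keeps its parameters $p_e$, $\Delta_e$, $q_e=1/(d_e\Delta_e)$ and $\nu_e$.
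\item An inner edge $h$ joins each port $(i,s)$ to its core. Its parameters are
\[
p_h=\frac1{T_{i,s}},\qquad\Delta_h=T_i,\qquad q_h=\frac{m_{i,s}}{T_{i,s}},\qquad\nu_h=\frac{m_{i,s}}{T_{i,s}^2}.
\]
A ring of $h$ is served if the physical node $i$ is idle, and then locks it for a time at most $T_i$.
\end{itemize}
The version with ports is RCACDM on $G'$ with weights $(q/120,\nu/120^2)$. Its outputs are those of the cores.

\begin{proof}[Proof of Theorem~\ref{thm:main}, version with ports]
Primes refer to $G'$ with the unscaled weights $\nu$.

\emph{Availability.} Inner edges add at most $\sum_sT_i/T_{i,s}\le1$ per physical node to the exponent in the proof of Lemma~\ref{lem:avail}. All locks at node $i$ last at most $T_i$. Hence Assumption~\ref{hyp} holds on $G'$, for both kinds of edges, with $\alpha=\exp(-6)$. We have $H'_i=T_i$ at a core and $H'_{(i,s)}\le T_{i,s}$ at a port.

\emph{Local bounds.} Let $e$ have scale $s$ at $i$, and let $h$ be the inner edge of $(i,s)$. By \eqref{eq:p} and $2\tau_e\le T_i$,
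\begin{equation}\label{eq:port1}
\frac{q_e}{p_e}\le\max\Big(\frac1{d_i},\frac{T_i}{\Delta_e}\Big)\le6m_{i,s}.
\end{equation}
Since $T_{i,s}\le2\Delta_e$ and $\nu_e\Delta_e\le q_e$, we also have
\begin{equation}\label{eq:port2}
\nu_eT_{i,s}\le2q_e,\qquad\sum_{e\text{ of scale }s\text{ at }i}q_e\le12\,q_h,\qquad\sum_{e\text{ of scale }s\text{ at }i}\nu_e\le24\,\nu_h .
\end{equation}

\emph{Resistances.} Two adjacent cores are joined in $G'$ by a path of three edges. By Cauchy--Schwarz on these paths and \eqref{eq:port2}, every real vector $x$ indexed by the nodes of $G'$ satisfies
\begin{equation}\label{eq:port3}
\cD(x|_V)\le72\,\cD'(x).
\end{equation}
For $e=(ij)$, the resistance in $G'$ between the cores $i$ and $j$ is thus at most $72R_e(\nu)$. Let $h$ and $h'$ be the inner edges at the two ends of $e$. The triangle inequality for resistances gives $R'_e\le72R_e(\nu)+1/\nu_h+1/\nu_{h'}$. By \eqref{eq:port2} and \eqref{eq:port1}, $\nu_e^2/\nu_h\le4q_e^2/m_{i,s}\le24p_eq_e$, and likewise for $h'$. With \eqref{eq:nu} we obtain
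\begin{equation}\label{eq:port4}
\nu_e^2R_e'\le120\,p_eq_e .
\end{equation}

\emph{Admissibility.} Inner edges satisfy $q_h=m_{i,s}p_h$, $\nu_hT_{i,s}=q_h$ and $\nu_h^2R_h'\le\nu_h=p_hq_h$. At a core, $T_i\sum_hq_h\le1$. Together with \eqref{eq:port1}, \eqref{eq:port2} and \eqref{eq:port4}, this shows that the four inequalities in \eqref{eq:A1}--\eqref{eq:A2} hold on $G'$ up to a factor $120$. Passing to $(q/120,\nu/120^2)$ gains exactly this factor in each of them.

\emph{Spectral gap.} By \eqref{eq:indicator} and $\nu_e\le1/(d_e\Delta_e^2)$, we have $\gamma(\nu)\le2/T_j^2$ for all $j\in V$. Since $T_{i,s}\le2\max_jT_j$, it follows that $m_{i,s}=\nu_hT_{i,s}^2\le8\nu_h/\gamma(\nu)$. Let $\bar x$ be the mean of $x$ over the cores. Using $M_i\le1/2$ and \eqref{eq:port3},
\begin{align*}
\sum_i(x_i-\bar x)^2+\sum_{i,s}m_{i,s}(x_{i,s}-\bar x)^2&\le2\sum_i(x_i-\bar x)^2+2\sum_{i,s}m_{i,s}(x_{i,s}-x_i)^2\\
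&\le\frac{144+16}{\gamma(\nu)}\,\cD'(x).
\end{align*}
So $\gamma'\ge\gamma(\nu)/160$. Theorem~\ref{thm:general} and \eqref{eq:lowerPhi}, applied on $G'$ with $\sigma/2$, complete the proof.
\end{proof}

\section{Conclusion}

Locks and lost calls do not prevent accelerated gossip. Once missed gradients are replayed into the momentum, the rate on a loss network is the square root of a spectral gap weighted by local delays, divided by $\sqrt\kappa$. Three limitations remain. We analyze CACDM with replay, and do not know whether the unmodified CACDM is accelerated on every loss network. We prove optimality on the families of Table~\ref{tab}, and not on every graph. Finally, our constants are universal but very conservative, and should not be read as a practical tuning.

\begin{thebibliography}{99}\small
\bibitem{boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar and D.~Shah. Randomized gossip algorithms. \emph{IEEE Trans. Inform. Theory}, 2006.
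\bibitem{wave} D.~Dvinskikh, A.~Novitskii, D.~Yarmoshik, A.~Rogozin, V.~Matyukhin and A.~Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.
\bibitem{continuized} M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx, L.~Massouli\'e and A.~Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644, 2021.
\bibitem{ehm} M.~Even, H.~Hendrikx and L.~Massouli\'e. Asynchrony and acceleration in gossip algorithms. arXiv:2011.02379, 2020.
\bibitem{speedup} M.~Even, H.~Hendrikx and L.~Massouli\'e. Asynchronous speedup in decentralized optimization. arXiv:2106.03585, 2021.
\bibitem{agraf} M.~Even, A.~Koloskova and L.~Massouli\'e. Asynchronous SGD on graphs: a unified framework for asynchronous decentralized and federated optimization. \emph{AISTATS}, 2024.
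\bibitem{fang} C.~Fang, Y.~Huang and Z.~Lin. Accelerating asynchronous algorithms for convex optimization by momentum compensation. arXiv:1802.09747, 2018.
\bibitem{gao} J.~Gao. Quantum union bounds for sequential projective measurements. \emph{Phys. Rev. A}, 2015.
\bibitem{hadjicostis} C.~Hadjicostis, N.~Vaidya and A.~Dom\'inguez-Garc\'ia. Robust distributed average consensus via exchange of running sums. \emph{IEEE Trans. Automat. Control}, 2016.
\bibitem{esdacd} H.~Hendrikx, F.~Bach and L.~Massouli\'e. Accelerated decentralized optimization with local updates for smooth and strongly convex objectives. arXiv:1810.02660, 2018.
\bibitem{adfs} H.~Hendrikx, F.~Bach and L.~Massouli\'e. An accelerated decentralized stochastic proximal algorithm for finite sums. \emph{NeurIPS}, 2019.
\bibitem{kelly} F.~P.~Kelly. Loss networks. \emph{Ann. Appl. Probab.}, 1991.
\bibitem{kovalev} D.~Kovalev, E.~Gasanov, P.~Richt\'arik and A.~Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469, 2021.
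\bibitem{mania} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran and M.~Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM J. Optim.}, 2017.
\bibitem{metelev} D.~Metelev, A.~Beznosikov, A.~Rogozin, A.~Gasnikov and A.~Proskurnikov. Decentralized optimization over slowly time-varying graphs: algorithms and lower bounds. arXiv:2307.12562, 2023.
\bibitem{dadao} A.~Nabli and E.~Oyallon. DADAO: decoupled accelerated decentralized asynchronous optimization. \emph{ICML}, 2023.
\bibitem{nesterovstich} Y.~Nesterov and S.~Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. \emph{SIAM J. Optim.}, 2017.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
\bibitem{stich} S.~Stich and S.~P.~Karimireddy. The error-feedback framework: better rates for SGD with delayed gradients and compressed updates. \emph{J. Mach. Learn. Res.}, 2020.
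\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:cdm}}\label{app:cdm}

\textbf{Upper bound.} Let $\lambda=\alpha\gamma(q)/(2600\kappa)$. By \eqref{eq:indicator} and \eqref{eq:A1}, $\gamma(q)\le4/H_i$ for all $i$, so $\lambda\Delta_e\le1/2$. Define $\NW\cdot$, $S$ and $S_a$ with the weight $\exp(\lambda t)$ in place of $\exp(\theta t/2)$. The proof of Lemma~\ref{lem:obs} applies with no mixing, a single mark, $\xi_e=\NRM{g_e}$ and $Y_e=a_e\NRM{g_e}$. It gives $S\le1300\,S_a/\alpha$. Next, \eqref{eq:sc} with $\nu=q$ yields
\[
\Phi(u)\le\langle x,u-u^\star\rangle-\frac\mu2\NRM{u-u^\star}_*^2\le\frac{L}{2\gamma(q)}\sum_{e=(ij)}q_e\NRM{x_i-x_j}^2 .
\]
As in Step 3, each exchange on $e$ decreases $\Phi$ by at least $\sigma q_e\NRM{g_e}^2/(4p_e)$. Therefore
\[
\exp(\lambda\bar t)\,\E[\Phi(u(\bar t))]-\Phi(0)\le\frac{\lambda L}{2\gamma(q)}S-\frac\sigma4S_a=\frac{\sigma\alpha}{5200}S-\frac\sigma4S_a\le0 .
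\]

\noindent\textbf{Lower bound.} The argument resembles the union bound for products of projections \cite{gao}. Let $\phi$ be a unit eigenvector of the $q$-weighted Laplacian for the eigenvalue $\gamma(q)$. Take $d=1$ and $f_i(x)=\frac L2(x-\phi_i)^2$. Then $x^\star=0$, $x(0)=\phi$ and $\Phi=\frac L2\NRM x^2$. An exchange on $e$ performs
\[
x\leftarrow x-\eta_eb_eg_e,\qquad\eta_e=\frac{q_e}{2\kappa p_e}\le\frac12,
\]
and decreases $\NRM x^2$ by at least $\eta_eg_e^2$. Summing over the exchanges in $[0,t]$, we get $\sum\eta_eg_e^2\le1$. By Cauchy--Schwarz over the same exchanges,
\[
1-\langle\phi,x(t)\rangle=\sum\eta_e(b_e^\top\phi)\,g_e\le\Big(\sum\eta_e(b_e^\top\phi)^2\Big)^{1/2}.
\]
Edge $e$ has at most $p_et$ exchanges on average, so the last sum has mean at most $t\gamma(q)/(2\kappa)\le1/4$. By Jensen's inequality, $\E\langle\phi,x(t)\rangle\ge1/2$, and hence $\E\NRM{x(t)}^2\ge1/4$. \qed

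\section{Lower Bound and Examples}\label{app:lower}

\subsection{A First-Order Lower Bound}

The following bound is the argument of \cite{scaman}, whose extension to heterogeneous delays is noted in \cite{speedup}. We include it for completeness. It is stated for functions on $\ell^2(\mathbb N)$, where the proofs of our upper bounds hold unchanged. In a \emph{span method}, each node starts from $0$, forms linear combinations, applies $\nabla f_i$, $\nabla f_i^*$ or $\nabla\tilde f_i^*$, and sends vectors to its neighbors.

\begin{prop}\label{prop:lb}
Let $\kappa>1$, and suppose that crossing an edge $e$ takes a time at least $\tau_e$. Let $A,B\subset V$ be disjoint, with $|A|=|B|\ge n/8$, and suppose that every path from $A$ to $B$ has total delay at least $D$. Then there are $\sigma$-strongly convex and $L$-smooth functions such that every span method satisfies, at every node and time,
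\[
\NRM{x_i(t)-x^\star}^2\ge\NRM{x^\star}^2\exp\Big(-\frac{8(1+t/D)}{\sqrt{\kappa-1}}\Big).
\]
\end{prop}
\begin{proof}
Write $x=(x^1,x^2,\dots)$ and set $x^0=1$. Let
\[
f_i(x)=\frac\sigma2\NRM x^2+\frac{L-\sigma}4\sum_k(x^k-x^{k+1})^2 .
\]
The sum runs over even $k\ge0$ if $i\in A$, over odd $k$ if $i\in B$, and is empty otherwise. The minimizer of $f$ is $(\omega^k)_{k\ge1}$, where $\omega\in(0,1)$ solves $(1-\omega)^2/\omega=2n/(|A|(\kappa-1))$. Thus
\[
\log(1/\omega)\le\omega^{-1/2}-\omega^{1/2}\le4/\sqrt{\kappa-1}.
\]
All oracles are block diagonal, with blocks $\{1\},\{2,3\},\dots$ in $A$, blocks $\{1,2\},\{3,4\},\dots$ in $B$, and singletons elsewhere. Each new non-zero coordinate after the first therefore requires a trip between $A$ and $B$. At time $t$, all coordinates of index larger than $1+t/D$ vanish, which gives the claim.
\end{proof}

\subsection{The Examples of Table~\ref{tab}}

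In both examples $N\ge10$, and Proposition~\ref{prop:lb} applies with $D\asymp N$ to two distant groups of $\lceil N/8\rceil$ columns or layers. A test vector that varies slowly across columns or layers gives $\gamma(p)\lesssim N^{-2}$. This yields the column for \eqref{eq:old}. By Theorem~\ref{thm:cdm}(ii), it also shows that CDM needs a time of order at least $\kappa N^2$.

\medskip\noindent\textbf{Torus with stragglers.}
On the $N\times N$ torus, choose any set of slow nodes at pairwise sup-distance at least $10$. Edges incident to a slow node have delay $\tau\in[1,N]$, and the others have delay $1$. Use the plain version with $\nu=q^2$. Then $\nu_e\gtrsim\tau^{-2}$ on all edges, and $\nu_e\asymp1$ on edges with no endpoint in the $5\times5$ boxes centered at the slow nodes.

Given $x\in\R^V$, define $x'$ by replacing $x$ on each box by its value at one node of the surrounding ring. This ring is a cycle of $24$ edges with $\nu_e\asymp1$. Applying Cauchy--Schwarz along paths of bounded length in the disjoint $7\times7$ boxes, we get
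\[
\sum_{(ij)\in E}(x'_i-x'_j)^2\lesssim\cD(x),\qquad\NRM{x-x'}^2\lesssim\tau^2\,\cD(x).
\]
The unweighted torus has a spectral gap of order $N^{-2}$. Hence $1/\gamma(\nu)\lesssim N^2+\tau^2\le2N^2$, and the rate is at least of order $1/(\sqrt\kappa N)$.

\medskip\noindent\textbf{Layered graph.}
Take $N$ layers of $M$ nodes, join consecutive layers completely, and let all delays equal $1$. Then $q_e\ge1/(4M)$. By monotonicity, it suffices to bound the gap and the resistances for the constant weights $1/(4M)$.

Vectors that are constant on each layer form an invariant subspace of this Laplacian, on which it acts as a path Laplacian with weights $1/4$. On the orthogonal complement it is at least $1/4$ times the identity. Thus $\gamma(q)\gtrsim N^{-2}$. An edge of the complete bipartite graph $K_{M,M}$ with unit weights has resistance $(2M-1)/M^2$, so $R_{\max}(q)\le8$. The second rate in \eqref{eq:new} is therefore at least of order $1/(\sqrt\kappa N)$, whatever the value of $M$.

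\end{document}
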